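\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title[Convergence of Mean Shift at every bandwidth]{Convergence of Mean Shift at every bandwidth: smooth convex profiles in the plane, completely monotone and generic profiles in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mean shift (MS) algorithm clusters data according to the limits of its mode estimate sequences. Pal showed that these limits exist for completely monotone kernel profiles when the bandwidth is large. We prove convergence for \emph{every bandwidth, every data set and every starting point} in three settings. The principal one is the plane, where \emph{every smooth or piecewise smooth convex, non-increasing profile} is allowed, with no assumption of positive definiteness, analyticity or \L{}ojasiewicz inequality. The proof rests on a rigidity property of sums of radial functions. The other two settings hold in any dimension: all completely monotone profiles, including singular ones such as the Laplace profile, and a Baire generic set of convex profiles. In the plane, smoothness cannot be weakened to $C^m$ for any finite $m$, even if the kernel is strictly positive definite on $\R^m$.
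\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean shift (MS), introduced in \cite{FH}, looks for the modes of a kernel density estimate (KDE) by repeatedly moving a point to a weighted average of the data. Two points are placed in the same cluster when their trajectories have the same limit. The output of the method is therefore defined only when these limits exist.

Comaniciu and Meer \cite{CM} asserted that the limits exist whenever the kernel $k(\norm{x-y}^2)$ has a convex, decreasing profile $k$. Li, Hu and Wu \cite{LHW} pointed out a gap in the argument and closed it for KDEs with finitely many stationary points. Aliyari Ghassabeh proved convergence on the line for differentiable, strictly convex, decreasing profiles \cite{Gh2}, and in any dimension for the Gaussian kernel with large bandwidth \cite{Gh1}. The main theorem of Pal \cite{Pal} extends the latter result to non-constant completely monotone profiles. It gives convergence for bandwidths $h>h_0$, where
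\begin{equation}\label{eq:pal}
-2q_0\,\frac{k''(q_0)}{k'(q_0)}=1,\qquad q_0=\frac{4\max_i\norm{x_i}^2}{h_0^2}.
\end{equation}
Here we remove the restriction on the bandwidth in every dimension. In the plane we remove complete monotonicity as well.

\subsection{Relevance of small bandwidths and general profiles}
The threshold \eqref{eq:pal} is proportional to the radius of the whole sample, whereas one usually clusters at a much smaller scale. For the Laplace profile $e^{-\sqrt r}$, which is used in the experiments of \cite{Pal}, the threshold is infinite. Moreover, complete monotonicity excludes all compactly supported kernels. The hypothesis that makes MS an ascent method is only that $k$ is convex and non-increasing, and it is natural to ask how much more is needed for convergence.

\subsection{Summary of the main result}
Theorem \ref{thm:main} gives convergence for all data, bandwidths and starting points when the profile is convex and non-increasing and one of the following holds:
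\begin{itemize}
\item[(a)] the data are planar and the profile is piecewise smooth;
\item[(b)] the profile is real analytic on $(0,\infty)$, for instance completely monotone;
\item[(c)] the profile lies in a certain dense $G_\delta$ set, which is the same for all dimensions and all data.
\end{itemize}
Part (a) establishes the assertion of \cite{CM} for smooth profiles in dimension two. Part (b) contains the main theorem of \cite{Pal}, with $h_0$ replaced by $0$. Theorem \ref{thm:sharp} shows that neither (a) nor (b) survives if smoothness, the sign conditions on the derivatives and positive definiteness are all imposed only up to a finite order.

\subsection{Comparison with recent work: scope and limitations}
The strongest earlier results that we know for arbitrary bandwidths are those of Yamasaki and Tanaka. They treat analytic kernels \cite{YT1} and, more generally, subanalytic kernels with Lipschitz gradient \cite{YT2}. The Epanechnikov kernel is handled separately in \cite{HFS}. In the plane, part (a) contains all of these kernels. It adds subanalytic kernels whose gradient is not Lipschitz and, above all, arbitrary $C^\infty$ profiles.

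Part (a) does not follow from general facts about gradient methods, since gradient trajectories of a $C^\infty$ function in the plane can spiral forever; see \cite{AMA}. Our proof uses the fact that a KDE is a \emph{finite sum of radial functions}. It borrows Abel's elimination method for functional equations \cite{Abel}, a standard tool in web geometry \cite{Pirio}, and applies it to an equation that holds only to infinite order along a continuum.

Parts (b) and (c) lie closer to existing work. Part (b) is the \L{}ojasiewicz argument of \cite{AMA,YT1}, applied at a limit point that is not a data point. Part (c) combines a category argument with the transcendence argument by which Wang \cite{Wang} showed that homoscedastic Gaussian mixtures have finitely many critical points; see also \cite{Okuno}.

We do not obtain rates, as \cite{YT2} does, and we do not claim that the limit is a local maximum. Nothing is claimed for arbitrary smooth profiles in dimension $d\ge3$.

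\subsection{How the paper is organized}
Section \ref{sec:alg} defines the algorithm, and Section \ref{sec:steps} proves the two standard facts that we take from earlier convergence proofs. The results are stated in Section \ref{sec:statement}. Section \ref{sec:radial} develops the tools on sums of radial functions, and Section \ref{sec:proof} proves Theorem \ref{thm:main}. Section \ref{sec:failure} proves Theorem \ref{thm:sharp}.

\section{Mathematical description of the MS algorithm}\label{sec:alg}

Throughout, a \emph{profile} is a continuous, convex, non-increasing function $k:[0,\infty)\to[0,\infty)$. We put $g(r)=-k'(r)$ where the derivative exists. At a corner, $g(r)$ is any fixed number between $-k'(r+)$ and $-k'(r-)$. Finally, $g(0)=-k'(0+)\in[0,\infty]$. By convexity,
\begin{equation}\label{eq:convex}
k(s)\ge k(r)-g(r)(s-r)\qquad\text{for all }s\ge0,\text{ whenever }g(r)<\infty .
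\end{equation}

A \emph{data set} is a set $X=\{x_1,\dots,x_n\}\subset\R^d$ of distinct points with positive integer multiplicities $w_i$. For a bandwidth $h>0$ put
\[
r_i(y)=\frac{\norm{y-x_i}^2}{h^2},\qquad f(y)=\sum_{i=1}^n w_i\,k(r_i(y)),\qquad G(y)=\sum_{i=1}^n w_i\,g(r_i(y)).
\]
Up to normalization, $f$ is the KDE. The \emph{mode estimate sequence} started at $y_0\in\R^d$ is
\begin{equation}\label{eq:ms}
y_{j+1}=\frac1{G(y_j)}\sum_{i=1}^n w_i\,g(r_i(y_j))\,x_i ,
\end{equation}
with the convention that $y_{j+1}=y_j$ if $G(y_j)$ is $0$ or $\infty$. Dividing the data and the iterates by $h$ turns the bandwidth into $1$. Since the data are arbitrary, \emph{we take $h=1$ in all proofs}.

\begin{remark}[\textbf{Singular profiles}]
The case $G(y_j)=\infty$ occurs only if $g(0)=\infty$ and $y_j\in X$, and our convention is then the continuous extension of \eqref{eq:ms}. The experiments in \cite{Pal} drop the infinite weight instead. Our results apply if this is done at the first step, or at finitely many steps, because $y_0$ is arbitrary. They also apply if the starting data point is deleted for the whole run. If the weight is dropped at every visit to $X$, then a data set with two points already produces a $2$-cycle.
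\end{remark}

\section{Main steps in the earlier convergence proofs}\label{sec:steps}

The two lemmas below are essentially contained in \cite{CM,LHW} and in \cite{AMA,YT1}, respectively. We include proofs because our profiles may have corners and infinite slope at $0$. An eventually constant sequence converges, so in this section and in Section \ref{sec:proof} \emph{we assume that $(y_j)$ is not eventually constant}. Then $y_{j+1}\neq y_j$ and $0<G(y_j)<\infty$ for every $j$. Let $\Gamma$ be the set of limit points of $(y_j)$.

\step{Step 1: the limit set is connected.}

\begin{lemma}\label{lem:ascent}
The values $f(y_j)$ increase strictly to a limit $f^*$, and $\norm{y_{j+1}-y_j}\to0$. The set $\Gamma$ is non-empty, compact and connected, and $f=f^*$ on $\Gamma$. If $k$ is differentiable at every $r_i(y_j)$, then
\begin{equation}\label{eq:grad}
\nabla f(y_j)=2G(y_j)(y_{j+1}-y_j),\qquad
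f(y_{j+1})-f(y_j)\ge\tfrac12\norm{\nabla f(y_j)}\,\norm{y_{j+1}-y_j}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:convex} and \eqref{eq:ms},
\begin{equation}\label{eq:ascent}
f(y_{j+1})-f(y_j)\ge\sum_i w_i\,g(r_i(y_j))\bigl(r_i(y_j)-r_i(y_{j+1})\bigr)=G(y_j)\norm{y_{j+1}-y_j}^2>0 .
\end{equation}
As $f$ is bounded, $f^*$ exists. Put $c=f(y_1)/\sum_iw_i$. Since $f(y_1)>f(y_0)$, we have $c>\inf k$, so $k(R)<c$ for some $R>0$. For every $j\ge1$, some $r=r_i(y_j)$ satisfies $k(r)\ge c$. Then $r<R$, and \eqref{eq:convex} gives $G(y_j)\ge g(r)\ge(c-k(R))/R$. Hence the steps tend to $0$ by \eqref{eq:ascent}.

For $j\geq1$ the iterates lie in the convex hull of $X$, and a bounded sequence whose steps tend to $0$ has a non-empty, compact, connected limit set. Continuity gives $f=f^*$ on $\Gamma$. The identity in \eqref{eq:grad} follows by differentiating $f$, and the inequality then follows from \eqref{eq:ascent}.
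\end{proof}

\step{Step 2: one good limit point suffices.}

\begin{lemma}\label{lem:loj}
Let $B$ be an open ball centered at $p\in\Gamma$, and let $c>0$ and $\theta\in(0,1)$. Suppose that for every $y\in B$ with $f(y)<f^*$, the profile is differentiable at all $r_i(y)$ and $\norm{\nabla f(y)}\ge c\,(f^*-f(y))^\theta$. Then $(y_j)$ converges.
\end{lemma}

\begin{proof}
Put $e_j=f^*-f(y_j)>0$ and $c'=c(1-\theta)/2$. If $y_j\in B$, then concavity of $t^{1-\theta}$ and \eqref{eq:grad} give
\[
e_j^{1-\theta}-e_{j+1}^{1-\theta}\ge(1-\theta)\,e_j^{-\theta}(e_j-e_{j+1})\ge c'\norm{y_{j+1}-y_j}.
\]
Choose $J$ so that $\norm{y_J-p}+e_J^{1-\theta}/c'$ is less than the radius of $B$. By induction, $y_j\in B$ for all $j\ge J$, and $\sum_{j\ge J}\norm{y_{j+1}-y_j}\le e_J^{1-\theta}/c'$.
\end{proof}

\step{What remains to be done.}
By a \emph{continuum} we mean a compact connected set with more than one point. If $(y_j)$ diverges, then $\Gamma$ is a continuum. Earlier proofs impose conditions on $k$ that make every stationary point isolated, or every point good in the sense of Lemma \ref{lem:loj}. In the plane we will instead use the continuum $\Gamma$ itself to obtain information about $k$. We need one classical fact: every neighborhood of a point of a continuum $C$ contains a continuum lying in $C$ \cite[Chapter V]{Nadler}.

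\section{Statement of the main theorem}\label{sec:statement}

Below, ``smooth'' means $C^\infty$.

\begin{definition}[\textbf{Piecewise smooth profiles}]
A profile $k$ is \emph{piecewise smooth} if there is a set $Z\subset(0,\infty)$, with no accumulation point in $(0,\infty)$, such that:
\begin{enumerate}
\item $k$ is smooth on $(0,\infty)\setminus Z$;
\item for each $b\in Z$ there is an integer $q\ge1$ for which the two functions $t\mapsto k(b\pm t^q)$, defined for small $t\ge0$, extend smoothly across $t=0$.
\end{enumerate}
\end{definition}

Every profile that is smooth on $(0,\infty)$ qualifies, with $Z=\emptyset$. Corners are allowed, with $q=1$. By Puiseux's theorem, every subanalytic profile qualifies too.

\begin{definition}[\textbf{Completely monotone profiles}]
A profile is \emph{completely monotone} if it is smooth on $(0,\infty)$ and $(-1)^\nu k^{(\nu)}\ge0$ there for all $\nu\geq0$.
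\end{definition}

These are exactly the profiles whose kernels are positive definite in every dimension \cite{Sch}. By Bernstein's theorem they are Laplace transforms of finite measures on $[0,\infty)$, so they are real analytic on $(0,\infty)$.

For $1\le m\le\infty$, let $\mathcal P_m$ be the set of profiles in $C^m([0,\infty))$, with the topology of locally uniform convergence of each derivative of order at most $m$. It is a closed subset of a Fr\'echet space, hence a Baire space.

\begin{theorem}\label{thm:main}
Let $k$ be a profile. In each of the following cases, the mode estimate sequence \eqref{eq:ms} converges for every bandwidth $h>0$ and every starting point.
\begin{itemize}
\item[(a)] The profile is piecewise smooth, and the data set is any data set in $\R^2$, or in an affine plane of $\R^d$.
\item[(b)] The profile is real analytic on $(0,\infty)$, and the dimension and the data set are arbitrary. This includes all completely monotone profiles.
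\item[(c)] The profile lies in $\mathcal G_m$, and the dimension and the data set are arbitrary. Here $1\le m\le\infty$, and $\mathcal G_m$ is a dense $G_\delta$ subset of $\mathcal P_m$ that depends only on $m$.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{Sharpness}]\label{thm:sharp}
For every integer $m\ge2$ there is a profile $k\in C^m([0,\infty))$ such that:
\begin{itemize}
\item[(i)] $(-1)^\nu k^{(\nu)}>0$ on $[0,\infty)$ for $0\le\nu\le m$;
\item[(ii)] the kernel $k(\norm{x-y}^2)$ is strictly positive definite on $\R^m$;
\item[(iii)] for $h=1$, some data set in $\R^2$ and some $y_0\in\R^2$, the sequence \eqref{eq:ms} diverges.
\end{itemize}
\end{theorem}

The starting point in (iii) is not claimed to be a data point.

The key to Theorem \ref{thm:main}(a) is the next lemma. A smooth function is \emph{flat} at a point if it vanishes there together with all its derivatives. In the plane, let
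\[
V_i=(y-x_i)^\perp\cdot\nabla
\]
be the derivative with respect to the polar angle about $x_i$; here $\perp$ denotes rotation by $\pi/2$.

\begin{lemma}[\textbf{Rigidity}]\label{lem:rigid}
Let $x_1,\dots,x_n\in\R^2$ be distinct, let $C\subset\R^2$ be a continuum, and let $\phi_i$ be smooth near $r_i(C)$. Suppose that $\Phi=\sum_i\phi_i\circ r_i$ is flat at every point of $C$. Then there are a point $p\in C$ and an index $l$ such that $V_l\Phi=0$ in a neighborhood of $p$. If some $r_i$ is constant on $C$, one can take $l=i$.
\end{lemma}

\section{Sums of radial functions and their connections to differential algebra}\label{sec:radial}

\begin{proposition}[\textbf{Abel elimination for circles}]\label{prop:abel}
Let $x_1,\dots,x_n\in\R^2$ be distinct, and fix $i$. There are a non-zero polynomial $Q$ on $\R^2$, a linear partial differential operator $\mathcal D$ with polynomial coefficients, and a non-zero linear ordinary differential operator $L$ with polynomial coefficients, such that
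\begin{equation}\label{eq:abel}
\mathcal D\Bigl(\sum_{l=1}^n\phi_l\circ r_l\Bigr)=Q\cdot(L\phi_i)\circ r_i
\end{equation}
for all smooth functions $\phi_1,\dots,\phi_n$, wherever the sum is defined.
\end{proposition}

\begin{proof}
Let $\mathbb K$ be the field of real rational functions on $\R^2$. Let $\mathcal M$ be the $\mathbb K$-vector space with basis $e_{l,\nu}$, where $1\le l\le n$ and $\nu\ge0$. The symbol $e_{l,\nu}$ stands for $\phi_l^{(\nu)}\circ r_l$, so we let a polynomial vector field $V$ act additively by
\[
V(c\,e_{l,\nu})=(Vc)\,e_{l,\nu}+c\,(Vr_l)\,e_{l,\nu+1}\qquad(c\in\mathbb K).
\]
Let $\mathcal N$ be the $\mathbb K$-span of $e=\sum_le_{l,0}$ and all its iterated partial derivatives $\partial^\alpha e$. By the Leibniz rule, $\mathcal N$ is stable under every $V$. The \emph{$l$-th part} of $\xi\in\mathcal M$ is the sum of its terms with first index $l$. The \emph{order} of a non-zero part is the largest $\nu$ that occurs in it.

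We have $V_lr_l=0$. For $l\ne i$, on the other hand, $V_lr_i=2(y-x_l)^\perp\cdot(x_l-x_i)$ is a non-zero polynomial. Suppose that $\xi\in\mathcal N$ has non-zero $i$-th and $l$-th parts, with $l\ne i$. Divide $\xi$ by the leading coefficient of its $l$-th part and apply $V_l$. The $l$-th part vanishes or drops in order. The $i$-th part rises in order by one, so it remains non-zero. Parts that were zero remain zero. Starting from $e$, we can thus remove the parts with $l\ne i$ one after another. Hence $\mathcal N$ contains a non-zero element that has only an $i$-th part.

Among such elements choose one of least order, and normalize it as
\[
\xi=e_{i,N}+\sum_{\nu<N}c_\nu e_{i,\nu}.
\]
Then $V_i\xi=\sum_{\nu<N}(V_ic_\nu)e_{i,\nu}$ lies in $\mathcal N$. By minimality, $V_ic_\nu=0$ for all $\nu$.

It follows that each $c_\nu$ is a rational function of $r_i$. Indeed, write a non-zero $c_\nu$ as $P_1/P_2$ in lowest terms. From $P_2V_iP_1=P_1V_iP_2$ we see that $P_1$ divides $V_iP_1$. Since $V_i$ does not raise degrees, $V_iP_1=\lambda P_1$ with $\lambda\in\R$. The flow of $V_i$ is periodic, so $\lambda=0$. Thus $P_1$ and $P_2$ are invariant under rotations about $x_i$, and are polynomials in $r_i$.

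Now write $\xi$ as a $\mathbb K$-linear combination of the $\partial^\alpha e$ and clear denominators. We obtain
\[
Q\sum_{\nu\le N}p_\nu(r_i)\,e_{i,\nu}=\sum_\alpha A_\alpha\,\partial^\alpha e ,
\]
where $Q$, $p_\nu$ and $A_\alpha$ are polynomials, $Q\neq0$ and $p_N\ne0$. Substituting $\phi_l^{(\nu)}\circ r_l$ for $e_{l,\nu}$ gives \eqref{eq:abel}.
\end{proof}

The second proposition is needed only for part (c). Its proof is the argument of \cite{Wang}, with a polynomial in $e^{-r}$ in place of $e^{-r}$. It uses Ax's theorem \cite{Ax}: if $q\geq1$ and $z_1,\dots,z_q\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,\dots,z_q,e^{z_1},\dots,e^{z_q})$ has transcendence degree at least $q+1$ over $\mathbb C$.

\begin{proposition}[\textbf{Exponential polynomials}]\label{prop:ax}
Let $P$ be a real polynomial and let $x_1,\dots,x_n\in\R^d$, with repetitions allowed. Then every point of the set
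\[
\Bigl\{y\in\R^d:\ \sum_iP(e^{-r_i(y)})\ne0,\quad\sum_iP(e^{-r_i(y)})\,(y-x_i)=0\Bigr\}
\]
is isolated.
\end{proposition}

\begin{proof}
Otherwise, by the curve selection lemma for real analytic sets \cite{Loj}, the set contains a non-constant analytic curve $y(t)$, defined near $t=0$. Put $z_i(t)=r_i(y(0))-r_i(y(t))$ and $\mathbb F=\mathbb C(e^{z_1},\dots,e^{z_n})$. Along the curve,
\[
y=\sum_iP(e^{-r_i})\,x_i\Big/\sum_iP(e^{-r_i}).
\]
So the coordinates of $y(t)$ lie in $\mathbb F$, and therefore so do the $z_i$. Since $y(t)$ is not constant, the $\mathbb Q$-span of the $z_i$ has dimension $q\ge1$; say $z_1,\dots,z_q$ is a basis. Then $\mathbb F$ is algebraic over $\mathbb C(e^{z_1},\dots,e^{z_q})$, so its transcendence degree is at most $q$. This contradicts Ax's theorem.
\end{proof}

\section{Details of the proof of the rigidity lemma and of the main theorem}\label{sec:proof}

\subsection{Proof of Lemma \ref{lem:rigid}}
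Fix $i$, and take $Q$, $\mathcal D$ and $L$ from Proposition \ref{prop:abel}. At any $y\in C$ the function $\mathcal D\Phi=Q\cdot(L\phi_i)\circ r_i$ is flat. If $(L\phi_i)(r_i(y))\neq0$, then $Q$ is flat at $y$, which is impossible for a non-zero polynomial. Hence
\[
L\phi_i=0\quad\text{on }r_i(C).
\]
The set $r_i(C)$ is a compact interval, possibly a single point. Let $E_i$ be the finite set consisting of its endpoints and the zeros of the leading coefficient of $L$. Solutions of a linear differential equation with analytic coefficients are analytic wherever the leading coefficient is non-zero. So $\phi_i$ is real analytic near every point of $r_i(C)\setminus E_i$.

Two circles with different centers have at most two common points. Hence only finitely many $y$ satisfy $r_i(y)\in E_i$ for two different indices $i$. As $C$ is infinite, there are $p\in C$ and $l$ such that $r_i(p)\notin E_i$ for all $i\ne l$. If some $r_i$ is constant on $C$, then $r_i(p)\in E_i$, so necessarily $l=i$. Since $V_lr_l=0$,
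\[
V_l\Phi=\sum_{i\ne l}(V_lr_i)\;\phi_i'\circ r_i .
\]
The right side is real analytic near $p$, and the left side is flat at $p$. Both therefore vanish near $p$. \qed

\subsection{Two lemmas in the plane}
The first lemma turns the conclusion of Lemma \ref{lem:rigid} into convergence. It requires no gradient inequality.

\begin{lemma}\label{lem:radial}
Let $d=2$, and let $B$ be an open disc centered at $p\in\Gamma$ that contains no data point. Suppose that, for some $l$, the profile is smooth on $r_i(B)$ for all $i\ne l$, and that $A=\sum_{i\ne l}w_i\,k\circ r_i$ satisfies $V_lA=0$ on $B$. Then $y_j\to p$.
\end{lemma}

\begin{proof}
Put $\varrho(y)=\norm{y-x_l}$. Every circle about $x_l$ meets $B$ in a connected set, so $f=\varphi\circ\varrho$ on $B$ for a continuous function $\varphi$. If $y_j\in B$, then
\[
2G(y_j)(y_{j+1}-y_j)=\nabla A(y_j)+2w_l\,g(r_l(y_j))\,(x_l-y_j),
\]
and this vector is parallel to $y_j-x_l$. Thus, as long as the sequence remains in $B$, it remains on one ray from $x_l$.

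Suppose that $y_j\not\to p$. Choose $\delta>0$, smaller than the radius of $B$, so that $\norm{y_j-p}\ge\delta$ infinitely often. Take $s_\nu\to\infty$ with $y_{s_\nu}\to p$, and let $t_\nu$ be the first index after $s_\nu$ with $\norm{y_{t_\nu}-p}\ge\delta$. The steps tend to $0$, so for large $\nu$ the points $y_{s_\nu},\dots,y_{t_\nu}$ lie in $B$, and hence on one ray. Consequently
\[
|\varrho(y_{t_\nu})-\varrho(y_{s_\nu})|=\norm{y_{t_\nu}-y_{s_\nu}}\to\delta .
\]
After passing to a subsequence, $\varrho(y_{t_\nu})$ tends to one of the two numbers $\varrho(p)\pm\delta$. Let $I$ be the open interval between this number and $\varrho(p)$.

Again because the steps tend to $0$, every point of $I$ is a limit of values $\varrho(y_{j_\nu})$ with $s_\nu\le j_\nu\le t_\nu$. Therefore $\varphi=f^*$ on $I$. For the same reason, some iterate $y_j\in B$ has $\varrho(y_j)\in I$. For this iterate $f(y_j)=f^*$, which contradicts Lemma \ref{lem:ascent}.
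\end{proof}

\begin{lemma}\label{lem:dich}
Let $\Phi$ be smooth near a continuum $C\subset\R^2$, with $\Phi=0$ on $C$. Then either $\Phi$ is flat at every point of $C$, or there are $c>0$, $\theta\in(0,1)$ and an open set meeting $C$ on which $\norm{\nabla\Phi}\ge c|\Phi|^\theta$.
\end{lemma}

\begin{proof}
Suppose that the first alternative fails. Let $\nu\ge1$ be the least order of a derivative of $\Phi$ that is non-zero at some point $p\in C$. Choose orthonormal coordinates $(s,t)$ with $\partial_t^\nu\Phi(p)\ne0$. In a suitable small rectangle about $p$, the function $|\partial_t^\nu\Phi|$ lies between two positive constants, and the zero set of $\partial_t^{\nu-1}\Phi$ is a smooth graph $t=\gamma(s)$.

All derivatives of order less than $\nu$ vanish on $C$. So the part of $C$ inside the rectangle lies on the graph. This part contains a continuum, and hence an arc of the graph. Near an interior point of that arc, Taylor's formula in $t$ gives
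\[
|\Phi(s,t)|\le c_1|t-\gamma(s)|^\nu,\qquad|\partial_t\Phi(s,t)|\ge c_2|t-\gamma(s)|^{\nu-1},
\]
with $c_1,c_2>0$. The second alternative follows, with $\theta=\max\{1/2,\,1-1/\nu\}$.
\end{proof}

\begin{remark}
Lemma \ref{lem:dich} is special to the plane. In $\R^3$, with coordinates $(s,t,z)$, both alternatives fail for $\Phi=z^2+e^{-1/t^2}$ along a segment of the $s$-axis.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(a)}
For $j\ge1$ the iterates lie in the plane of the data, so we may take $d=2$. Suppose that $(y_j)$ diverges, so that $\Gamma$ is a continuum. Let $\Sigma$ be the union of the circles $\{r_i=b\}$ with $1\le i\le n$ and $b\in Z$. This countable family of circles is locally finite in $\R^2\setminus X$. Hence $\Sigma\cup X$ is closed, and $f$ is smooth on its complement. In each case below we show that $(y_j)$ converges, which is a contradiction.

\step{Case 1: $\Gamma\not\subset\Sigma\cup X$.}
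Then $\Gamma$ contains a continuum $C$ disjoint from $\Sigma\cup X$. Apply Lemma \ref{lem:dich} to $f-f^*$ on $C$. Under the second alternative, Lemma \ref{lem:loj} gives convergence. Under the first, we apply Lemma \ref{lem:rigid}, absorbing the constant $-f^*$ into $\phi_1$. It gives $V_lf=0$ near a point of $C$, and Lemma \ref{lem:radial} gives convergence.

When $k$ is smooth on $(0,\infty)$, we have $\Sigma=\emptyset$ and this is the only case.

\step{Case 2: $\Gamma\subset\Sigma\cup X$.}
Since $\Gamma$ is uncountable, it has a point outside $X$ that lies on exactly one of the circles, say $\{r_l=b\}$. A small neighborhood of this point meets $\Sigma\cup X$ only in that circle. So $\Gamma$ contains an arc $C$ of the circle, near which $A=\sum_{i\ne l}w_i\,k\circ r_i$ is smooth.

Near $C$ we use the coordinates $(\vartheta,s)$, where $\vartheta$ is the polar angle about $x_l$ and $s=r_l-b$. Let $k_\pm(t)$ be smooth extensions of $k(b\pm t^q)$, and put
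\[
\Phi_\pm(\vartheta,t)=w_l\,k_\pm(t)+A(\vartheta,\pm t^q)-f^*.
\]
These functions are smooth, and for small $t\ge0$ they equal $f(\vartheta,\pm t^q)-f^*$. They vanish on $C$, which we identify with a segment of the line $t=0$.

Suppose first that one of $\Phi_\pm$ is flat along a subarc $C'$. Then so is its $\vartheta$-derivative $(\partial_\vartheta A)(\vartheta,\pm t^q)$. Comparing Taylor series in $t$, we find that $\partial_\vartheta\partial_s^\nu A=0$ on $C'$ for every $\nu\geq0$. Hence, for a fixed $(\vartheta_0,0)\in C'$, the function $A(\vartheta,s)-A(\vartheta_0,s)$ is flat along $C'$. Its second term is a smooth function of $r_l$, and $r_l$ is constant on $C'$. Lemma \ref{lem:rigid} therefore shows that $V_lA=0$ near a point of $C'$, and Lemma \ref{lem:radial} gives convergence.

Now suppose that neither function is flat along any subarc. Apply Lemma \ref{lem:dich} to $\Phi_+$ on $C$, and then to $\Phi_-$ on a subarc inside the resulting open set. We obtain an interior point $p$ of $C$ near which $\norm{\nabla\Phi_\pm}\ge c|\Phi_\pm|^\theta$ for both signs, where $\theta$ is the larger of the two exponents. For small $t>0$, the chain rule bounds $\norm{\nabla\Phi_\pm(\vartheta,t)}$ by a constant times the value of $\norm{\nabla f}$ at $(\vartheta,\pm t^q)$. So $\norm{\nabla f}\ge c'|f-f^*|^\theta$ at all points near $p$ that are off the circle. The points near $p$ on the circle belong to $\Gamma$, so $f=f^*$ there. Lemma \ref{lem:loj} gives convergence. \qed

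\subsection{Proof of Theorem \ref{thm:main}(b)}
If $(y_j)$ diverges, then $\Gamma$ is infinite and contains a point $p\notin X$. The function $f$ is real analytic near $p$. By the \L{}ojasiewicz gradient inequality \cite{Loj}, there are then $c>0$ and $\theta\in(0,1)$ with $\norm{\nabla f}\ge c|f-f(p)|^\theta$ near $p$. Since $f(p)=f^*$, Lemma \ref{lem:loj} gives convergence, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}
For positive integers $d,n,N$, let $\mathcal B_{d,n,N}$ be the set of $k\in\mathcal P_m$ with the following property. The closed ball of radius $N$ about $0$ in $\R^d$ contains points $x_1,\dots,x_n$, with repetitions allowed, and a continuum $C$ of diameter at least $1/N$, such that
\begin{equation}\label{eq:bad}
\sum_{i=1}^nk'(\norm{y-x_i}^2)\,(y-x_i)=0\qquad\text{for all }y\in C.
\end{equation}
Let $\mathcal G_m$ be the complement in $\mathcal P_m$ of the union of these sets.

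For $k\in\mathcal P_m$ the function $G$ is bounded and $\nabla f$ is continuous, so \eqref{eq:grad} gives $\nabla f=0$ on $\Gamma$. Thus a divergent sequence forces $k\notin\mathcal G_m$. By Baire's theorem, it remains to show that each $\mathcal B_{d,n,N}$ is closed and has dense complement.

Let $k_\nu\to k$ with $k_\nu\in\mathcal B_{d,n,N}$. Along a subsequence the associated points converge, and the associated continua converge in the Hausdorff metric. The limit is a continuum of diameter at least $1/N$, and \eqref{eq:bad} passes to the limit. So $\mathcal B_{d,n,N}$ is closed.

Every $k\in\mathcal P_m$ is the limit, as $\eps\to0$, of the profiles $\int k(r+s)\rho_\eps(s)\,ds+\eps e^{-r}$, where $\rho_\eps$ is a mollifier supported in $(0,\eps)$. It therefore suffices to approximate a smooth $k$ with $k>0$, $k'<0$ and $k''>0$. Put $R=4N^2$, and let $\chi$ be a smooth cutoff equal to $1$ on $[0,R]$ and to $0$ on $[R+1,\infty)$. Choose polynomials $P_\nu$ that converge to $t\mapsto k(-\log t)$ in $C^\infty([e^{-R-1},1])$, and set
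\[
k_\nu(r)=k(r)+\chi(r)\bigl(P_\nu(e^{-r})-k(r)\bigr).
\]
Then $k_\nu\to k$, and for large $\nu$ the function $k_\nu$ is a profile with $k_\nu'<0$. On $[0,R]$, the derivative $k_\nu'$ is a polynomial in $e^{-r}$. By Proposition \ref{prop:ax}, $k_\nu\notin\mathcal B_{d,n,N}$. \qed

\section{Failure case: kernels of finite smoothness}\label{sec:failure}

We now prove Theorem \ref{thm:sharp}. We first construct a gradient iteration that winds around an arc, in the spirit of the classical spiraling examples \cite{AMA}. We then realize it as an MS iteration.

\subsection{A divergent model iteration}

\begin{lemma}\label{lem:model}
Let $x_1,x_2\in\R^2\setminus\{0\}$ form an angle in $(0,\pi/3)$, and put
\[
u=\frac{r_1-\norm{x_1}^2}{2\norm{x_1}},\qquad v=\frac{r_2-\norm{x_2}^2}{2\norm{x_2}}.
\]
Let $M\ge7$ be odd, and let $U$ be a sufficiently small closed disc about $0$. There are $\phi,\psi\in C^{M-2}(\R)$ such that
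\[
F=uv^M+\psi(u)+\phi(v)
\]
has the following property. For every continuous $\tau:U\to(0,1]$, the map $T(y)=y+\tau(y)\nabla F(y)$ has a forward orbit that stays in $U$ and diverges.
\end{lemma}

\begin{proof}
\textbf{Coordinates.}
At the origin, $\nabla u$ and $\nabla v$ are unit vectors whose inner product lies in $(1/2,1)$. So for small $U$ the functions $(u,v)$ are coordinates on $U$, and all inner products among the vectors $\nabla u(y)$ and $\nabla v(y')$, for $y,y'\in U$, lie in $[1/2,2]$. Let $\vartheta$ be the polar angle about $x_2$, oriented so that $\partial u/\partial\vartheta>0$ at fixed $v$. At fixed $\vartheta$ we have $\partial u/\partial v=\nabla u\cdot\nabla v/\norm{\nabla v}^2\in[1/4,4]$.

Choose $\ell\in(0,1/4]$ so that the coordinate square $S=\{|u|,|v|\le2\ell\}$ lies in a $(\vartheta,v)$-rectangle inside $U$. Any two points of $S$ then satisfy
\begin{equation}\label{eq:cone}
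\vartheta\le\vartheta_0\quad\Longrightarrow\quad u-u_0\le\max\{4(v-v_0),\,\tfrac14(v-v_0)\}.
\end{equation}

\step{Definition of $\phi$ and $\psi$.}
Let $\beta:\R\to[0,1]$ be smooth, equal to $0$ outside $(2,2001)$ and to $1$ on $[3,2000]$. Put $\sigma_j=(-1)^j$ and $\eps_{j+1}=\eps_j^2$, where $\eps_1>0$ is sufficiently small in terms of $M$ and $\ell$. Define $\phi$ and $\psi$ by $\phi(0)=\psi(0)=0$ and
\begin{align*}
\phi'(v)&=Mv^{M-1}\Bigl(-\operatorname{sgn}v+2\sum_{j\ge1}\sigma_j\,\beta(\sigma_jv/\eps_j)\Bigr),\\
\psi'(u)&=\sum_{j\ge1}\sigma_j\,\eps_j^{M-2}\,\beta\bigl(40(-\sigma_ju-\ell)/\eps_j\bigr).
\end{align*}
The contribution of the index $j$ to either function has $C^{M-3}$ norm $O(\eps_j)$, so $\phi,\psi\in C^{M-2}$. Consider the compact boxes
\[
B_j=\{\ell\le\sigma_ju\le\ell+\eps_j,\quad\eps_j^2\le\sigma_jv\le\eps_j\}\subset S .
\]

\step{Claim.} \emph{For each $j\ge2$ there is $N_j$ such that every point of $B_j$ has a backward $T$-orbit in $S$ that reaches $B_{j-1}$ in at most $N_j$ steps.}

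\medskip
The claim implies the lemma. For each $J$ it provides a forward orbit segment in $S$ that starts in $B_1$ and visits $B_2,\dots,B_J$ in turn, reaching $B_j$ by time $N_2+\dots+N_j$. Along a diagonal subsequence of $J$, the starting points converge and each visiting time is eventually constant. By continuity of $T$, the orbit of the limiting starting point stays in $S$ and visits all the $B_j$ in turn. On this orbit, each of $u\ge\ell$ and $u\le-\ell$ holds infinitely often.

\step{One backward step.}
Changing the signs of $u$, $v$, $\vartheta$ and all $\sigma_i$ preserves the setting. So in proving the claim we may assume that $\sigma_j=1$. Write $\eps=\eps_j$ and
\[
a=F_u=v^M+\psi'(u),\qquad b=F_v=Muv^{M-1}+\phi'(v).
\]
On $W=\{|u|\le\ell+50\eps,\ |v|\le5\eps\}$ the terms with index less than $j$ vanish. With implied constants depending only on $M$, we have on $W$
\begin{equation}\label{eq:ab}
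a=v^M+\eps^{M-2}\beta\bigl(40(-u-\ell)/\eps\bigr)+O(\eps^{M+1}),\qquad b=O(\eps^{M-1}).
\end{equation}
Moreover $u\,\psi'(u)\le0$ and, since $|u|\le1/2$,
\begin{equation}\label{eq:sign}
\begin{aligned}
b&=M(u-1)v^{M-1}\le-v^{M-1}&&\text{if }\eps^2/2\le v\le2\eps,\\
b&=M(u+1)v^{M-1}\ge v^{M-1}&&\text{if }3\eps\le v\le5\eps .
\end{aligned}
\end{equation}

Let $z$ be a point with $|u|\le\ell+49\eps$ and $|v|\le4\eps$. All points from which we step below satisfy these bounds. The closed disc of radius $\eps^3$ about $z$ lies in $W$, where $\norm{\nabla F}\le\eps^3$. Brouwer's theorem, applied to $y\mapsto z-\tau(y)\nabla F(y)$, gives a point $z'$ of this disc with $T(z')=z$. We mark the coordinates of $z'$ by primes. Then $|u-u'|\le2\eps^3$ and $|v-v'|\le2\eps^3$, and the mean value theorem gives
\begin{equation}\label{eq:step}
u-u'=\tau(\gamma_1a+\gamma_2b),\qquad v-v'=\tau(\gamma_3a+\gamma_4b),\qquad\gamma_1,\dots,\gamma_4\in[\tfrac12,2].
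\end{equation}
Here and below, $\tau$, $a$ and $b$ are evaluated at $z'$. The vector $\nabla v$ is radial with respect to $x_2$, so only $\tau a\nabla u$ contributes to the angular component of $z-z'$ at $z'$. Hence, with $c>0$ depending only on $x_1$, $x_2$ and $U$,
\begin{equation}\label{eq:angle}
a>0\quad\Longrightarrow\quad\vartheta'\le\vartheta-c\,\tau a .
\end{equation}

We now start in $B_j$ and go backward in four phases. In each phase one coordinate moves monotonically, by at least a positive amount per step that does not depend on the starting point, because $\min_U\tau>0$. This gives the bound $N_j$.

\step{Phase 1: while $v<\eps$.}
We maintain $u\ge\ell$ and $v\ge\eps^2$. Then $\psi'(u')\le0$, and \eqref{eq:sign} gives $b<0$ and $v'^M\le2\eps|b|$. Put $H=|b|+|\psi'(u')|\ge(\eps^2/2)^{M-1}$. By \eqref{eq:step}, both $u'-u$ and $v'-v$ lie in $[\tau H/4,\,2\tau H]$. The total increase of $v$ is at most $\eps$, so that of $u$ is at most $8\eps$. The phase ends with $\eps\le v\le2\eps$ and $\ell\le u\le\ell+9\eps$.

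\step{Phase 2: while $u>-\ell$.}
We maintain that $\vartheta$ decreases and that $\eps\le v\le4\eps$. By \eqref{eq:cone}, this keeps $u\le\ell+21\eps$. The $\beta$-term in \eqref{eq:ab} vanishes at $z'$, so $\eps^M/2\le a=O(\eps^M)$, and \eqref{eq:angle} applies. By \eqref{eq:sign} and \eqref{eq:step}, we have $v'>v$ if $v'\le2\eps$, and $v'<v$ if $v'\ge3\eps$. Hence $\eps\le v'\le4\eps$. The phase ends at a point with $-\ell-2\eps^3\le u_0\le-\ell$ and $\eps\le v_0\le4\eps$.

\step{Phase 3: while $u>-\ell-\eps/10$.}
We maintain that $\vartheta$ decreases and that $\eps/2\le v\le4\eps$. By \eqref{eq:cone}, this keeps $u\le-\ell+12\eps$. Thus $u'<0$, so $a\ge v'^M\ge(\eps/3)^M$, and \eqref{eq:angle} applies. If $v'\ge3\eps$, then $a,b>0$ and $v'<v$; hence $v'\le4\eps$. If we had $v'<\eps/2$, then \eqref{eq:cone} would give $u'\le u_0-\eps/8\le-\ell-\eps/8$. This is impossible, since $u'\ge-\ell-\eps/10-2\eps^3$.

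\step{Phase 4: while $v>-\eps$.}
We maintain $\eps/10\le-u-\ell\le47\eps$. Then $\beta=1$ in \eqref{eq:ab} at $z'$. By \eqref{eq:step}, both $u-u'$ and $v-v'$ lie in $[\tau\eps^{M-2}/3,\,3\tau\eps^{M-2}]$. The total decrease of $v$ is at most $5\eps+2\eps^3$. So that of $u$ is at most $46\eps$, and the bounds on $u$ persist. The phase ends with $-2\eps\le v\le-\eps$. Since $\sigma_{j-1}=-1$ and $\eps_{j-1}=\sqrt\eps$, the final point lies in $B_{j-1}$. This proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
Put $N=3m+2$, $M=2N+1$ and $D=2M+2$.

\step{Step 1: a base profile and the data points.}
For $\kappa\ge0$ let
\[
k_\kappa(r)=e^{-r}+\kappa\int_0^\infty e^{-rt}\,t^{-m-2}e^{-1/(4t)}\,dt .
\]
This profile lies in $C^m([0,\infty))$, is smooth on $(0,\infty)$, and satisfies (i). The function $k_\kappa(\norm{x}^2)$ is integrable on $\R^m$. Its Fourier transform is at least
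\begin{equation}\label{eq:fourier}
\kappa\int_0^\infty(\pi/t)^{m/2}\,t^{-m-2}\,e^{-(1+\norm\xi^2)/(4t)}\,dt=c\,\kappa\,(1+\norm\xi^2)^{-N/2},\qquad c>0 .
\end{equation}

For $x\in\R^2$, with $x\ne0$ if $\kappa>0$, let $J_\kappa(x)$ be the vector of all partial derivatives of orders $1,\dots,N$ of $y\mapsto k_\kappa(\norm{y-x}^2)$ at $y=0$. Up to sign, the components of $J_0$ are derivatives of a Gaussian. They are linearly independent and have integral zero, so every non-trivial linear combination of them changes sign. Hence $0$ is an interior point of the convex hull of $J_0(\R^2)$, and so of the convex hull of finitely many vectors $J_0(x_i)$.

Add to these points a $(D+1)\times(D+1)$ grid and two points that form the angle $\pi/4$. Then move all the points slightly, and fix a small $\kappa>0$. We obtain $x_1,\dots,x_n$ with the following properties:
\begin{itemize}
\item the numbers $c_i=\norm{x_i}^2$ are positive and distinct;
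\item $x_1$ and $x_2$ form an angle in $(0,\pi/3)$;
\item no non-zero polynomial of degree at most $D$ vanishes at all the $x_i$;
\item $0$ is an interior point of the convex hull of the $J_\kappa(x_i)$.
\end{itemize}
By the last property, $\sum_i\omega_iJ_\kappa(x_i)=0$ for some real numbers $\omega_i>0$.

Fix a compact interval $I\subset(0,\infty)$ with all the $c_i$ in its interior. If $\zeta\in C^N$ is supported in $I$, then the Fourier transform of $\zeta(\norm x^2)$ on $\R^m$ is $O\bigl(\norm\zeta_{C^N}(1+\norm\xi)^{-N}\bigr)$. By \eqref{eq:fourier}, there is $\eta>0$ such that whenever $\norm\zeta_{C^N}<\eta$, the function $k=k_\kappa+\zeta$ satisfies (i) and $-k'\ge-k_\kappa'/2$, and $k(\norm x^2)$ has a positive, integrable Fourier transform. By Fourier inversion, such a $k$ also satisfies (ii). It remains to choose $\zeta$ so that (iii) holds.

\step{Step 2: polynomials are sums of radial functions.}
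Put $\lambda_i(y)=r_i(y)-c_i=\norm y^2-2x_i\cdot y$. For $\nu\le D$, the powers $(s-2x_i\cdot y)^\nu$ span the homogeneous polynomials of degree $\nu$ in $(s,y)\in\R^3$. Indeed, suppose that a linear functional $\Lambda$ annihilates all of them. Then the polynomial $x\mapsto\Lambda\bigl((s-2x\cdot y)^\nu\bigr)$ vanishes at every $x_i$, so it is zero. Its coefficients are non-zero multiples of the values of $\Lambda$ on the monomials, so $\Lambda=0$.

Setting $s=\norm y^2$, we obtain linear maps $\pi_i$, from polynomials on $\R^2$ of degree at most $D$ to polynomials in one variable $t$, such that
\[
P=\sum_i(\pi_iP)(\lambda_i).
\]
Each $\pi_i$ sends homogeneous polynomials of degree $\nu$ to multiples of $t^\nu$.

\step{Step 3: making the KDE locally constant.}
Let $\tilde p_i$ be the Taylor polynomial of degree $N$ of $t\mapsto k_\kappa(c_i+t)$ at $0$. By the choice of the $\omega_i$, we have $\sum_i\omega_i\tilde p_i(\lambda_i)=\mathrm{const}+P_0$, where $P_0$ has only terms of degrees $N+1,\dots,2N$. Put $p_i=\tilde p_i-\pi_iP_0/\omega_i$. Then $\deg p_i\le2N$, the sum $\sum_i\omega_ip_i(\lambda_i)$ is constant, and $p_i(t)-k_\kappa(c_i+t)=O(|t|^{N+1})$.

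Let $\chi$ be a smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The function
\[
\zeta_0(r)=\sum_i\chi\Bigl(\frac{r-c_i}\rho\Bigr)\bigl(p_i(r-c_i)-k_\kappa(r)\bigr)
\]
has $C^N$ norm $O(\rho)$ as $\rho\to0$. Fix $\rho$ so that this norm is less than $\eta/2$ and the intervals $[c_i-2\rho,c_i+2\rho]$ are disjoint subsets of $I$. Choose a disc $U$ as in Lemma \ref{lem:model} on which $|\lambda_i|<\rho$ for all $i$, and take $\phi$, $\psi$ and $F$ from that lemma. Note that $\phi,\psi\in C^N$.

\step{Step 4: inserting the model.}
Take a small $\mu>0$, and positive rational numbers $w_i$ close to $\omega_i$. The polynomial
\[
P_1=\mu\,uv^M-\sum_i(w_i-\omega_i)\,p_i(\lambda_i)
\]
has degree at most $D$. Put $q_i=\pi_iP_1$ for $i\ge3$, and
\[
q_1(t)=(\pi_1P_1)(t)+\mu\,\psi\Bigl(\frac t{2\norm{x_1}}\Bigr),\qquad
q_2(t)=(\pi_2P_1)(t)+\mu\,\phi\Bigl(\frac t{2\norm{x_2}}\Bigr).
\]
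Define
\[
\zeta(r)=\zeta_0(r)+\sum_i\chi\Bigl(\frac{r-c_i}\rho\Bigr)\frac{q_i(r-c_i)}{w_i},\qquad k=k_\kappa+\zeta .
\]
If $\mu$ and all $|w_i-\omega_i|$ are small enough, then $\norm\zeta_{C^N}<\eta$, so (i) and (ii) hold. Near $U$ we have
\[
f=\sum_iw_i\,p_i(\lambda_i)+P_1+\mu\psi(u)+\mu\phi(v)=\mathrm{const}+\mu F .
\]
On $U$, the MS map is therefore $y\mapsto y+\tau(y)\nabla F(y)$ with $\tau=\mu/(2G)$. Since $-k'\ge-k_\kappa'/2$, the continuous function $G$ has a positive lower bound on $U$ that is uniform in these choices. So $0<\tau\le1$ for small $\mu$, and Lemma \ref{lem:model} gives a divergent mode estimate sequence. Finally, multiplying the $w_i$ by a common denominator turns them into integer multiplicities and leaves \eqref{eq:ms} unchanged. This proves (iii). \qed

\end{document}
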